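\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{When does joint liability reduce cheating in contests?\\ Many teams, unequal influence and hidden cheating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wb} show that one critical fine determines whether shifting liability from a contestant to her manager lowers or raises cheating in a lottery contest. They assume two teams, equal influence within a team, observed cheating and a fine that deters a fully liable contestant. We allow any number of identical teams, unequal influence, any probability that all cheating decisions become public, and any fine. We give necessary and sufficient conditions for some liability share to lower, or to raise, cheating in every symmetric equilibrium. With equal influence and fines that deter a fully liable contestant, one critical fine survives. With two such teams it does not depend on observability and also covers asymmetric equilibria.

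The further conclusion that no share has a symmetric equilibrium moving cheating the other way is less robust. Let influence be equal and let cheating multiply effort by $\delta$. With observed cheating, this conclusion holds for all numbers of teams and all divisions of the prize exactly when $\delta\ge5/2$. With two teams and hidden cheating, it holds exactly when the contestant's part of the prize is at least $2\sqrt\delta/(1+\delta)$.
\end{abstract}

\section{Introduction}

A coach who profits from an athlete's victory, and who is not punished when she fails a drug test, has every reason to push for doping. A regulator can respond by making the coach pay part of the fine. However, whatever the coach pays is no longer paid by the athlete, so the reform tempts one member of the team while it deters the other.

\citet{wb} resolve this trade-off for two teams in a lottery contest. Let cheating multiply effort by $\delta>1$, let the contestant keep the fraction $r$ of her team's prize, and put
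\[
D=\frac{\delta-1}{2(\delta+1)}.
\]
Their theorem covers expected fines $F>rD$ and has two parts. First, some liability share lowers cheating in every equilibrium if $F>D$, and some share raises it in every equilibrium if $F<D$. Second, no share moves cheating in the opposite direction.

Many contests fall outside this setting. A race has more than two entrants, and a young athlete may have much less say than her coach. Most importantly, cheats try to keep their conduct secret. Wu and Bayer let contestants see who has cheated before choosing efforts, and they regard this assumption as necessary for a tractable model.

This paper removes the restrictions to two teams, equal influence, observed cheating and sufficiently large fines, all in one model. We keep the lottery technology and identical teams. We obtain three theorems.

Theorem \ref{main} extends the first part of their result. For every fine, it says exactly when some liability share lowers cheating in all symmetric equilibria, and exactly when some share raises it in all of them. With equal influence, and a fine that deters a fully liable contestant, a single threshold separates the two cases. This holds for every number of teams and every probability of disclosure. With unequal influence or smaller fines, the two cases can overlap.

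Theorem \ref{uniform} determines when the second part survives, for equal influence and symmetric equilibria. It gives a necessary and sufficient condition and the two sharp bounds stated in the abstract. For the values $\delta=2$ and $r=2/3$ used in Wu and Bayer's experiment, the second part fails once cheating is hidden.

Theorem \ref{asym} turns to asymmetric equilibria. For two teams with equal influence, the first part holds across all equilibria with the same threshold $D$, whatever the probability of disclosure. With equal influence and observed cheating, it also holds across all equilibria asymptotically as the number of teams grows. A three-team example shows that the restriction to symmetric equilibria cannot be dropped in general.

The main difficulty is that managers no longer have dominant strategies. Their gain from cheating can even rise with the cheating of others, and we have no general formula for efforts when cheating is hidden. The key step is to show that the \emph{contestant's} gain always falls with the cheating rate.

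\section{Literature Review}

Most models of cheating in contests treat a competitor as a single decision maker. \citet{ber} studies two athletes who dope in secret, without an effort decision. \citet{kra} analyzes doping in a tournament between two heterogeneous players, and \citet{ryv} asks how the required enforcement depends on the number of players. Conflicts inside an organization appear in \citet{cs}, who compare penalties on shareholders and on tax officers, and in the principal-agent model of a cycling team by \citet{rob}.

Our analysis of efforts builds on contest theory. The equilibrium of the asymmetric lottery contest with complete information is known from \citet{hr} and \citet{ste}. \citet{my} solve two-player contests with two equally likely private valuations, which is the case $q=1/2$ of equation \eqref{twoeq} below. General existence and uniqueness results under incomplete information are due to \citet{ein} and \citet{eq}. We give a direct argument because we also need to compare equilibria across priors.

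That comparison uses the representation of a lottery as a race with exponential arrival times \citep{bh}. The resulting inequality has the form that defines stable games in \citet{hs}. For two players it reflects two classical ideas: strategic equivalence to a zero-sum game \citep{mv}, and concavity of the value in the informed player's prior \citep{am}. We describe extremal equilibria in the manner of \citet{mr}.

The closest paper is \citet{wb}, from which we take the model and the question. We know of no later extension of their theorem. In their setting, the manager's gain is a constant and the contestant's gain is linear in the rival's cheating probability, so equilibria can be listed. Both features are lost in our setting. Their paper also contains a laboratory test, while ours is purely theoretical.

Section \ref{model} sets out the model and the results for symmetric equilibria. Section \ref{robust} considers asymmetric equilibria, and Section \ref{concl} concludes. The theorems are proved in the appendix.

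\section{Theoretical model}\label{model}

There are $n\ge2$ teams. Team $i$ has a contestant $ci$ and a manager $mi$. In stage one, all players independently choose whether they intend to cheat, with probabilities $\sigma_{ci}$ and $\sigma_{mi}$. Independently across teams, the manager's intention is implemented with probability $\lambda\in(0,1)$ and the contestant's otherwise. Call the result $d_i\in\{0,1\}$ the team's \emph{status}. Team $i$ cheats ($d_i=1$) with probability
\[
\mu_i=\lambda\sigma_{mi}+(1-\lambda)\sigma_{ci},
\]
and the \emph{cheating rate} is $\bar p=\frac1n\sum_i\mu_i$.

In stage two, each contestant learns her own team's status. With probability $\kappa\in[0,1]$, independently of all choices, all statuses become public. We call this the \emph{disclosed contest}. Otherwise she learns nothing about other teams and plays the \emph{hidden contest}. Contestants then choose efforts $e_i\ge0$. With $\theta(0)=1$ and $\theta(1)=\delta>1$, team $i$ receives the share
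\[
S_i=\frac{\theta(d_i)e_i}{\sum_j\theta(d_j)e_j}
\]
of a unit prize, or $\theta(d_i)/\sum_j\theta(d_j)$ if all efforts are zero.

A cheating team is convicted with probability $p$, regardless of disclosure, and then pays $f$. Write $F=pf>0$. The contestant receives the fraction $r\in(0,1)$ of the team's prize and bears the share $\eta\in[0,1]$ of its fine. Expected payoffs are
\[
\pi_{ci}=rS_i-e_i-d_i\eta F,\qquad \pi_{mi}=(1-r)S_i-d_i(1-\eta)F.
\]
Individual liability is $\eta=1$. The model of \citet{wb} is the case $n=2$, $\lambda=1/2$, $\kappa=1$.

We study perfect Bayesian equilibria. In the hidden contest, a contestant believes that her rivals cheat independently with probabilities $\mu_j$. Her effort must be optimal for both statuses, including one reached only by a deviation. An equilibrium is \emph{symmetric} if all teams have the same cheating probability and the same effort rule.

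\subsection{Optimal efforts}

It is convenient to let a contestant choose her \emph{output} $x=\theta e/r$. Before fines, her payoff divided by $r$ is $S_i-x/\theta$. All contest payoffs below are in these units.

Let $Y$ be her rivals' total output. If $Y=0$ almost surely, she has no best reply. Otherwise her expected share $\Pi(x)=\E[x/(x+Y)]$ is strictly increasing and strictly concave for $x>0$. It is continuous at zero if $\Pr(Y=0)=0$. If $\Pr(Y=0)>0$, it jumps upward as she leaves zero, so zero is not optimal. Hence each status $d$ has at most one best reply $x_d$. If $x_0>0$, then $\Pi'(x_0)=1>1/\delta$, which gives $x_1>x_0$.

In the disclosed contest, let $X$ be total output. The first-order conditions say that $S_i=\max\{1-X/\theta(d_i),0\}$, and $\sum_iS_i=1$ determines $X$ uniquely. Contestant $i$'s cost is $S_i(1-S_i)$, so her payoff is $S_i^2$.

When $k$ teams cheat, write $X_k$ for total output, $h_k$ for the share of a cheat and $l_k$ for that of an honest team. Put $\varepsilon=1-1/\delta$. Summing the shares gives
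\begin{equation}\label{shares}
X_k\ge\frac{n-1}{n-k\varepsilon}\quad\text{with equality if }k\varepsilon<1,
\qquad l_k=\frac{\max\{1-k\varepsilon,0\}}{n-k\varepsilon}.
\end{equation}
If $k\varepsilon\ge1$, honest contestants drop out and $h_k=1/k$.

For the hidden contest we proceed without solving for efforts.

\begin{lem}\label{hidden}
Suppose every team cheats with probability $q\in[0,1]$. The hidden contest has exactly one symmetric equilibrium $(x_0,x_1)$. It satisfies $x_0<x_1$, and $x_0>0$ if $q<1$. The expected share and the payoff $U_d(q)$ of each status are continuous in $q$. Moreover, $\tilde c(q):=U_1(q)-U_0(q)$ is positive and strictly decreasing.
\end{lem}

\begin{proof}
In a symmetric equilibrium, a status of positive probability has positive output, since otherwise $\Pr(Y=0)>0$ and zero would not be optimal. This gives the claims about $x_0$ and $x_1$. A cheat can copy $x_0$ at no greater cost and strictly prefers $x_1$, so $\tilde c>0$.

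\emph{Existence.} For $q=1$, take $x_1=\delta(n-1)/n^2$ and let $x_0$ be the honest best reply. For $q<1$, let $K$ be binomial with parameters $(n-1,q)$. For $\rho\in(0,1]$ put
\[
Z=K+(n-1-K)\rho,\qquad A_1(\rho)=\E\frac{Z}{(1+Z)^2},\qquad A_0(\rho)=\E\frac{Z}{(\rho+Z)^2}.
\]
With $x_0=\rho x_1$, the first-order conditions, which are sufficient, read $x_1=\delta A_1(\rho)=A_0(\rho)$. We have $A_0(1)<\delta A_1(1)$. Also $A_1\le1/4$, while $A_0(\rho)\ge(1-q)^{n-1}(n-1)/(n^2\rho)$ diverges as $\rho\to0$. The intermediate value theorem gives a solution.

\emph{An inequality for shares.} Let $P$ and $Q$ be finitely supported distributions on $(0,\infty)$, with Laplace transforms $u(t)$ and $v(t)$. Let $W(P,Q)$ be the expected share of a draw from $P$ against $n-1$ independent draws from $Q$. Since $x/(x+Y)=\int_0^\infty xe^{-t(x+Y)}dt$, integration by parts gives
\[
W(P,Q)=\int_0^\infty(-u')v^{n-1}dt=1-(n-1)\int_0^\infty uv^{n-2}(-v')\,dt.
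\]
Similarly $W(Q,P)=\int_0^\infty u^{n-1}(-v')\,dt$, and $\int_0^\infty v^{n-1}(-v')\,dt=1/n$. Therefore
\begin{equation}\label{amgm}
W(P,Q)+W(Q,P)-\frac2n=\int_0^\infty\!\big[u^{n-1}+(n-2)v^{n-1}-(n-1)uv^{n-2}\big](-v')\,dt.
\end{equation}
The bracket is nonnegative by the inequality of arithmetic and geometric means. For $n\ge3$ it is positive wherever $u\ne v$.

\emph{Uniqueness and monotonicity.} Take symmetric equilibria $(x_0,x_1)$ at $q$ and $(x_0',x_1')$ at $q'$. Denote their output distributions by $P,Q$, their expected costs by $\gamma,\gamma'$, and their gains by $\tilde c,\tilde c'$. In the first equilibrium, status $d$ could choose $x_d'$. Hence its payoffs satisfy
\[
q'U_1+(1-q')U_0\ge W(Q,P)-\gamma',\qquad qU_1+(1-q)U_0=\frac1n-\gamma.
\]
Subtract, and add the same inequality with the equilibria exchanged. The costs cancel, and \eqref{amgm} gives
\begin{equation}\label{mono}
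(q'-q)(\tilde c-\tilde c')\ge W(P,Q)+W(Q,P)-\frac2n\ge0.
\end{equation}
Best replies are unique. So the first inequality is strict unless $x_d=x_d'$ for every status with positive probability under $q$ or $q'$.

If $q=q'$, outputs therefore agree on the equilibrium path. They then agree off the path as well, which proves uniqueness. If $q<q'$, then $\tilde c\ge\tilde c'$, and equality requires $(x_0,x_1)=(x_0',x_1')$. For $n\ge3$ we would then have $u(t)\ne v(t)$ for all $t>0$, making the second inequality in \eqref{mono} strict. For $n=2$, the first-order condition
\[
\frac{x_1}{\delta}=\frac q4+(1-q)\frac{x_0x_1}{(x_0+x_1)^2}
\]
cannot hold at both $q$ and $q'$, because the last fraction is below $1/4$. Thus $\tilde c>\tilde c'$.

\emph{Continuity.} Outputs are at most $\delta$. If status $d$ has probability $q_d>0$, its first-order condition gives $x_d\ge q_d^{n-1}(n-1)/n^2$. Let $q^j\to q$ and pass to a subsequence along which outputs converge. Every configuration of rivals with positive limiting probability has a positive limiting total output. Hence the expected share functions converge uniformly on $[0,\infty)$ to a continuous limit. The limiting outputs are then an equilibrium at $q$, and shares and payoffs converge. Uniqueness completes the proof.
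\end{proof}

\subsection{The contestant's cheating decision}

An intention matters only when it is implemented. Each player therefore compares the gain from the team's cheating with his or her part of the expected fine. Against $k$ cheating rivals in the disclosed contest, the contestant's gain is $c_k=h_{k+1}^2-l_k^2$. At a common cheating probability $q$, her overall gain in money is
\[
C(q)=r\big[\kappa\,\E c_K+(1-\kappa)\tilde c(q)\big],\qquad K\sim\mathrm{Bin}(n-1,q).
\]

\begin{prop}\label{dec}
The function $C$ is positive, continuous and strictly decreasing.
\end{prop}

\begin{proof}
By Lemma \ref{hidden}, it suffices to show $c_0>c_1>\dots>c_{n-1}>0$. We have $l_k\le1/n\le h_{k+1}$. The first inequality is strict unless $k=0$, and the second unless $k=n-1$. So $c_k>0$. Now fix $k\le n-2$. We must show
\[
h_{k+1}^2-h_{k+2}^2>l_k^2-l_{k+1}^2.
\]

Suppose $(k+1)\varepsilon<1$ and put $t=\varepsilon/(n-(k+1)\varepsilon)$. By \eqref{shares}, $(1+t)X_k=X_{k+1}\le(1-t)X_{k+2}$. Thus $l_k-l_{k+1}=t(1-l_k)$ and $h_{k+1}-h_{k+2}\ge t(1-h_{k+2})$. Since $l_k\le h_{k+2}\le1/2$,
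\[
h_{k+1}^2-h_{k+2}^2\ge2t\,h_{k+2}(1-h_{k+2})\ge2t\,l_k(1-l_k)>l_k^2-l_{k+1}^2.
\]

Suppose instead $(k+1)\varepsilon\ge1$, so that $k\ge1$. Then $h_{k+1}=1/(k+1)$ and $h_{k+2}=1/(k+2)$. If $l_k>0$, its numerator in \eqref{shares} is at most $1/(k+1)$ and its denominator exceeds $n-1\ge k+1$. Hence
\[
h_{k+1}^2-h_{k+2}^2=\frac{2k+3}{(k+1)^2(k+2)^2}>\frac1{(k+1)^4}\ge l_k^2.\qedhere
\]
\end{proof}

\subsection{The manager's cheating decision}

The manager's gain comes from the share alone. Put $m_k=h_{k+1}-l_k$. Let $\tilde m(q)$ be the difference between the expected shares of the two statuses in Lemma \ref{hidden}. His gain in money is
\[
M(q)=(1-r)\big[\kappa\,\E m_K+(1-\kappa)\tilde m(q)\big].
\]
It is continuous, and it is positive because $h_{k+1}>l_k$ and $x_1>x_0$. Unlike $C$, it need not decrease. For example, $n=3$ and $\delta=2$ give $(m_0,m_1,m_2)=(4/15,3/10,1/3)$.

For two teams we can be more explicit. In the disclosed contest, $m_0=m_1=D$, $c_0=D+D^2$ and $c_1=D-D^2$. In the hidden contest with $q<1$, cheating raises the share by the same amount against either status, namely
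\[
m:=\tilde m(q)=\frac{x_1-x_0}{2(x_1+x_0)}\in(0,1/2).
\]
The first-order conditions become $x_1/\delta=1/4-(1-q)m^2$ and $x_0=1/4-qm^2$. Therefore
\begin{equation}\label{twoeq}
\frac{1+2m}{1-2m}=\delta\,\frac{1-4(1-q)m^2}{1-4qm^2},\qquad \tilde c(q)=m-(2q-1)m^2.
\end{equation}
At $q=1/2$ this gives $m=\tilde c=D$. So for $n=2$ and every $\kappa$,
\begin{equation}\label{half}
C(1/2)=rD,\qquad M(1/2)=(1-r)D.
\end{equation}

\subsection{Equilibria}

Write $a=\eta F$ and $b=(1-\eta)F$. Choosing $\eta$ amounts to splitting $F$ into two nonnegative parts $a$ and $b$. Optimal intentions at the rate $q$ generate exactly the team probabilities between
\begin{align*}
\underline B(q)&=(1-\lambda)\mathbf 1\{C(q)>a\}+\lambda\mathbf 1\{M(q)>b\}\quad\text{and}\\
\overline B(q)&=(1-\lambda)\mathbf 1\{C(q)\ge a\}+\lambda\mathbf 1\{M(q)\ge b\}.
\end{align*}
Thus $q$ is a symmetric equilibrium rate if and only if $\underline B(q)\le q\le\overline B(q)$. There may be several such rates.

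\begin{prop}\label{ext}
Symmetric equilibria exist. Their highest and lowest cheating rates are
\[
\bar p_h(\eta,F)=\max\{q\in[0,1]:q\le\overline B(q)\},\quad
\bar p_l(\eta,F)=\min\{q\in[0,1]:q\ge\underline B(q)\}.
\]
Under individual liability both equal
\[
q_I(F)=\begin{cases}1&\text{if }F\le C(1),\\ C^{-1}(F)&\text{if }C(1)<F<C(\lambda),\\ \lambda&\text{if }F\ge C(\lambda).\end{cases}
\]
\end{prop}

\begin{proof}
The function $\overline B$ is upper semicontinuous and $\underline B$ is lower semicontinuous. So the first set is closed, and it contains $0$ and every equilibrium rate. Let $q$ be its maximum. Every $q'>q$ satisfies $q'>\underline B(q')$. Letting $q'\downarrow q$ gives $q\ge\underline B(q)$, which also holds if $q=1$. Hence $q$ is an equilibrium rate. The minimum is treated in the same way.

If $\eta=1$, managers cheat, so $q\ge\lambda$. Further, $q>\lambda$ requires $C(q)\ge F$, and $q<1$ requires $C(q)\le F$. Proposition \ref{dec} gives the formula.
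\end{proof}

Consider now a regulator who wants the cheating rate to be below a target $z$ in every symmetric equilibrium. If $z$ is low, she must deter both roles. If $z>1-\lambda$, she has another option: she can deter managers at rates up to some $y$, and deter contestants from $y$ onward. To express the cost, let $\overline M(z,y)=\max_{z\le q\le y}M(q)$ and
\[
\Psi(z)=\min\Big\{\overline M(z,1),\ \min_{\max\{z,\lambda\}\le y\le1}\big[C(y)+\overline M(z,y)\big]\Big\}.
\]
If $M$ is nonincreasing, then $\Psi(z)=M(z)$.

\begin{prop}\label{target}
Let $z\in(0,1]$. There is an $\eta$ with $\bar p_h(\eta,F)<z$ if and only if $F>\Phi(z)$, where
\[
\Phi(z)=\begin{cases}
C(z)+\overline M(z,\lambda)&\text{if }z\le\min\{\lambda,1-\lambda\},\\
C(z)&\text{if }\lambda<z\le1-\lambda,\\
\Psi(z)&\text{if }1-\lambda<z\le\lambda,\\
\min\{C(z),\Psi(z)\}&\text{if }z>\max\{\lambda,1-\lambda\}.
\end{cases}
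\]
\end{prop}

\begin{proof}
By Proposition \ref{ext}, we need $\overline B(q)<q$ for all $q\ge z$. This is equivalent to three conditions:
\begin{enumerate}
\item[(i)] $M(q)<b$ whenever $z\le q\le\lambda$;
\item[(ii)] $C(q)<a$ whenever $z\le q\le1-\lambda$;
\item[(iii)] $M(q)<b$ or $C(q)<a$ whenever $z\le q\le1$.
\end{enumerate}
If $z\le1-\lambda$, then (ii) means $a>C(z)$, which implies (iii). This gives the first two cases.

Let $z>1-\lambda$, so that (ii) is vacuous. Suppose (i) and (iii) hold. If $M<b$ on $[z,1]$, then $F>\overline M(z,1)$. Otherwise let $y$ be the first point of $[z,1]$ with $M(y)\ge b$. Then $y>\lambda$ by (i), and $a>C(y)$ by (iii). If $y=z$, we have $z>\lambda$ and $F>C(z)$. If $y>z$, continuity gives $b=\overline M(z,y)$, so $F>C(y)+\overline M(z,y)$. In each case $F>\Phi(z)$.

Conversely, if $F>\overline M(z,1)$, take $\eta=0$. If $z>\lambda$ and $F>C(z)$, take $\eta=1$. If $F>C(y)+\overline M(z,y)$ for some $y\ge\max\{z,\lambda\}$, choose $a>C(y)$ and $b>\overline M(z,y)$. Each choice satisfies (i) and (iii).
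\end{proof}

\subsection{The impact of liability and expected fines on cheating}

We compare liability rules in a way that does not depend on which symmetric equilibrium is played.

\begin{defn}
At the fine $F$, joint liability \emph{can reduce cheating} if $\bar p_h(\eta,F)<q_I(F)$ for some $\eta$. It \emph{can backfire} if $\bar p_l(\eta,F)>q_I(F)$ for some $\eta$.
\end{defn}

The critical fine is the team's total gain from cheating at the rate that prevails when only managers cheat. The associated liability share is the contestant's part of that gain:
\[
F^*=C(\lambda)+M(\lambda),\qquad \eta^*=C(\lambda)/F^*.
\]

\begin{theorem}\label{main}
Let $n\ge2$, $\lambda\in(0,1)$, $\kappa\in[0,1]$, $\delta>1$, $r\in(0,1)$ and $F>0$. For symmetric equilibria the following hold.
\begin{enumerate}
\item Joint liability can backfire if and only if
\[
C(1)<F<C(\lambda)+\min_{1-\lambda\le q\le\lambda}M(q),
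\]
where the upper bound is $+\infty$ if $\lambda<1/2$.
\item Joint liability can reduce cheating if and only if either $F>F^*$, or
\[
q_I(F)>1-\lambda\quad\text{and}\quad F>\Psi(q_I(F)).
\]
The share $\eta^*$ achieves a reduction at every $F>F^*$.
\item If $\lambda=1/2$ and $F>C(1/2)$, then joint liability can backfire if and only if $F<F^*$, and it can reduce cheating if and only if $F>F^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The intuition for part 3 is as follows. Above $F^*$, the fine can be split so that both roles are deterred at the rate $1/2$. At higher rates managers may be tempted again, but contestants are not. Managers alone cannot sustain a rate above $1/2$.

Equal influence matters for this clean separation. If $\lambda<1/2$, both outcomes are possible at every $F>F^*$, since too large a shift frees the more influential member. If $\lambda>1/2$ and $M$ is nonincreasing, both are possible for $\max\{C(\lambda),M(\lambda)\}<F<F^*$.

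The theorem also adds to the original model. There $\Psi=(1-r)D$, so joint liability can reduce cheating exactly when
\[
F>D\qquad\text{or}\qquad(1-r)D<F<rD.
\]
If $r>1/2$, it is therefore useful at some lenient fines, useless at intermediate fines, and useful again at harsh ones.

Part 3 does not exclude that a badly chosen share has \emph{one} equilibrium on the wrong side of $1/2$. The second part of Wu and Bayer's theorem excludes this in their model. We now determine when that stronger conclusion holds.

\begin{defn}
Let $\lambda=1/2$. The threshold $F^*$ is \emph{uniform} if, for every $\eta$, we have $\bar p_h(\eta,F)\le1/2$ whenever $F>F^*$, and $\bar p_l(\eta,F)\ge1/2$ whenever $C(1/2)<F<F^*$.
\end{defn}

\begin{theorem}\label{uniform}
Let $\lambda=1/2$.
\begin{enumerate}
\item The threshold is uniform if and only if
\[
(2q-1)\big(C(q)+M(q)-F^*\big)\le0\quad\text{for all }q\in[0,1].
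\]
\item With observed cheating ($\kappa=1$), it is uniform for all $n\ge2$ and all $r\in(0,1)$ if and only if $\delta\ge5/2$.
\item With two teams and hidden cheating ($n=2$, $\kappa=0$), it is uniform if and only if $r\ge2\sqrt\delta/(1+\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The failure can be severe. Take two teams with $\delta=2$, $r=2/3$ and $\kappa=0$, so that $F^*=1/6$. Letting $q\to1$ in \eqref{twoeq} gives $\tilde m(1)=(\sqrt2-1)/2$ and
\[
C(1)+M(1)=\frac{5\sqrt2-6}{6}\approx0.1785.
\]
Any fine between these two values can be split with $a\le C(1)$ and $b\le M(1)$. It is then an equilibrium for everyone to cheat, although the fine exceeds the threshold.

\section{Is the threshold robust to asymmetric equilibria?}\label{robust}

Identical teams need not behave identically. The next theorem covers all equilibria, for two teams and for many.

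\begin{theorem}\label{asym}
\leavevmode
\begin{enumerate}
\item If $n=2$ and $\kappa=0$, every equilibrium is symmetric, for all $\lambda$, $\eta$ and $F$.
\item Let $n=2$, $\lambda=1/2$, $\kappa\in[0,1]$ and $F>rD$. Then $F^*=D$ and $\eta^*=r$. Under $\eta=1$, every equilibrium has $\bar p=1/2$. Under $\eta=r$, every equilibrium has $\bar p<1/2$ if $F>D$, and $\bar p>1/2$ if $F<D$.
\item Let $\lambda=1/2$ and $\kappa=1$, and fix $\delta$ and $r$. As $n\to\infty$,
\[
nF^*\to2(1-r),\qquad n\eta^*\to\frac{2r}{1-r}.
\]
Let $F=\phi/n$, with $\phi>0$ fixed and $\phi\ne2(1-r)$. There is a share $\eta_\phi$ such that the following holds for all large $n$. Under $\eta=1$, every equilibrium has $\bar p=1/2$. Under $\eta_\phi$, every equilibrium has $\bar p<1/2$ if $\phi>2(1-r)$, and $\bar p>1/2$ if $\phi<2(1-r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

By part 2, a regulator who faces two teams with equal influence does not need to know the disclosure probability. If $F>D$, sharing the fine in the same proportion as the prize always lowers cheating.

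For $\kappa=1$, part 2 is the first part of Wu and Bayer's theorem. Their second part follows by their own argument whenever managers are not indifferent. If managers cheat, then $\bar p\ge1/2$, and strict inequality requires $a\le rD$ and hence $F<D$. If managers abstain, then $\bar p\le1/2$, and strict inequality requires $F>D$.\footnote{The share at which managers are indifferent has to be excluded here. At $F=D$ and $\eta=r$, the profile $(\mu_1,\mu_2)=(1,1/2)$ is an equilibrium. Theorems \ref{main}--\ref{asym} need no such exclusion.}

For a fixed number of teams above two, the exact threshold need not extend to all equilibria. Take $n=3$, $\kappa=1$, $\lambda=1/2$ and $\delta=9/2$. Then
\[
(c_0,c_1,c_2)=\Big(\frac{119}{225},\frac6{25},\frac19\Big),\qquad(m_0,m_1,m_2)=\Big(\frac7{15},\frac25,\frac13\Big),
\]
so $C(1/2)=7r/25$ and $M(1/2)=2(1-r)/5$. Let $F$ be slightly below $F^*$. A share that backfires in all symmetric equilibria needs $a<C(1/2)$ and $b<M(1/2)$. So $a/r$ is slightly below $7/25$, and $b/(1-r)$ is slightly below $2/5$.

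Now consider $(\mu_1,\mu_2,\mu_3)=(1,1/2,0)$. The contestants' gains, divided by $r$, are $173/450$, $6/25$ and $79/450$. The managers' gains, divided by $1-r$, are $13/30$, $2/5$ and $11/30$. Exactly $c1$, $m1$ and $m2$ want to cheat. The profile is therefore an equilibrium with $\bar p=1/2$, and no share raises cheating above $1/2$ in every equilibrium.

\section{Conclusion}\label{concl}

In a lottery contest between identical teams, the contestant's gain from cheating falls with the common cheating rate, whether cheating is observed or hidden. This fact yields exact conditions under which joint liability can lower or raise cheating in all symmetric equilibria. It also yields a simple rule. If the expected fine exceeds the team's gain at the rate where only managers cheat, then dividing the fine in proportion to the members' gains lowers cheating.

A harsh fine does not, however, make every division safe. Hidden cheating, a third team or a more influential contestant can each produce an equilibrium with more cheating than under individual liability. We leave open heterogeneous teams, other contest technologies and a full description of asymmetric equilibria with three or more teams.

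\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

Write $q_I=q_I(F)$.

\emph{Part 1.} By Proposition \ref{ext}, a split backfires if and only if
\begin{equation}\label{back}
\underline B(q)>q\quad\text{for all }q\le q_I.
\end{equation}
If $F\le C(1)$, then $q_I=1$ and this is impossible.

If $C(1)<F\le C(\lambda)$, then $q_I<1$ and $F=C(q_I)$. Choose $0<b<\min\{F,\min_qM(q)\}$. Then $a<C(q_I)$, so $\underline B=1$ on $[0,q_I]$ and \eqref{back} holds.

Finally let $F>C(\lambda)$, so that $q_I=\lambda$. If $\lambda<1/2$, the share $\eta=0$ gives $\underline B\ge1-\lambda>\lambda$, and \eqref{back} holds. If $\lambda\ge1/2$, then \eqref{back} at $q=\lambda$ requires $a<C(\lambda)$. At each $q\in[1-\lambda,\lambda]$ it requires $b<M(q)$. These conditions are also sufficient, since they give $\underline B=1$ on $[1-\lambda,\lambda]$ and $\underline B\ge1-\lambda$ on $[0,1-\lambda)$. Such a split exists exactly when $F$ is below the stated upper bound.

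\emph{Part 2.} By Proposition \ref{target}, joint liability can reduce cheating if and only if $F>\Phi(q_I)$. There are three cases.
\begin{itemize}
\item If $F<C(\lambda)$, then $F<F^*$, $q_I>\lambda$ and $F\le C(q_I)$. So $F>\Phi(q_I)$ holds exactly when $q_I>1-\lambda$ and $F>\Psi(q_I)$.
\item If $F\ge C(\lambda)$ and $\lambda\le1/2$, then $q_I=\lambda\le1-\lambda$ and $\Phi(q_I)=F^*$.
\item If $F\ge C(\lambda)$ and $\lambda>1/2$, then $q_I=\lambda>1-\lambda$ and $\Phi(q_I)=\Psi(\lambda)$. Taking $y=\lambda$ shows $\Psi(\lambda)\le F^*$.
\end{itemize}
Each case agrees with the stated condition. If $F>F^*$, the share $\eta^*$ gives $a>C(\lambda)$ and $b>M(\lambda)$. This satisfies (i)--(iii) in the proof of Proposition \ref{target} for $z=\lambda$.

\emph{Part 3.} Here $q_I=1/2=1-\lambda$, and the claims follow from parts 1 and 2.\qed

\section{Proof of Theorem \ref{uniform}}\label{appB}

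Write $G=C+M$, so that $F^*=G(1/2)$.

\emph{Part 1.} At an equilibrium rate $q>1/2$, both roles cheat with positive probability, so $F\le G(q)$. At a rate $q<1/2$, both abstain with positive probability, so $F\ge G(q)$. The condition is therefore sufficient.

Suppose it fails at some $q$. Choose $F=G(q)$, $a=C(q)$ and $b=M(q)$. Both roles are indifferent, so $q$ is an equilibrium rate. If $q>1/2$, then $F>F^*$. If $q<1/2$, then $C(1/2)<C(q)<F<F^*$. Either way the threshold is not uniform.

\emph{Part 2.} Let $\delta\ge5/2$. By part 1 and Proposition \ref{dec}, it suffices to show that $m_k$ is nonincreasing in $k$. For $n=2$ it is constant. For $n\ge3$ we have $2\varepsilon\ge1$, and \eqref{shares} gives
\[
l_1=\frac1{1+(n-1)\delta}\le\frac1{2n},\qquad m_0=1-(n-1)l_1-\frac1n,\qquad m_1=\frac12-l_1,
\]
and $m_k=1/(k+1)$ for $k\ge2$. Hence $m_0-m_1=(n-2)\big(\frac1{2n}-l_1\big)\ge0$ and $m_1\ge1/3=m_2$.

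Now let $\delta<5/2$ and take $n=3$. Then
\[
m_0=\frac{4(\delta-1)}{3(2\delta+1)}<\min\Big\{\frac{4(\delta-1)}{3(\delta+2)},\frac13\Big\}=m_2.
\]
For small $r$ this gives $G(0)<G(1)$. But uniformity requires $G(0)\ge F^*\ge G(1)$.

\emph{Part 3.} By continuity, it suffices to check the condition of part 1 for $q<1$. Substitute $\delta=(1+2D)/(1-2D)$ in \eqref{twoeq} and clear denominators. This gives
\[
m-D=(2q-1)m^2R(m),\qquad\text{where }R(m)=\frac{1-4Dm}{1-2m^2}.
\]
Since $G(q)=m-r(2q-1)m^2$ and $F^*=D$,
\begin{equation}\label{sign}
(2q-1)\big(G(q)-F^*\big)=(2q-1)^2m^2\big(R(m)-r\big).
\end{equation}
The right side of the first equation in \eqref{twoeq} lies between $\delta(1-4m^2)$ and $\delta/(1-4m^2)$. It equals the lower value at $q=0$. Hence
\[
m_-:=\frac{1-1/\sqrt\delta}{2}\le m\le\frac{\sqrt\delta-1}{2}=:m_+,
\]
with $m=m_-$ at $q=0$. Put $r_0=2\sqrt\delta/(1+\delta)$. Then $m_-+m_+=2D/r_0$ and $m_-m_+=(1-r_0)/(2r_0)$, so
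\[
R(m)-r_0=\frac{2r_0(m-m_-)(m-m_+)}{1-2m^2}\le0,
\]
with equality at $q=0$. Thus \eqref{sign} is nonpositive for all $q<1$ if and only if $r\ge r_0$.\qed

\section{Proof of Theorem \ref{asym}}\label{appC}

We first show that, in a hidden contest between two teams, both members of the team that cheats more often gain less from cheating.

\begin{lem}\label{nest}
Let $n=2$. Consider an equilibrium of the hidden contest at $(\mu_1,\mu_2)$. Let $\tilde c_i$ be contestant $i$'s gain from cheating and $\tilde m_i$ the gain in team $i$'s expected share. If $\mu_1=\mu_2$, the equilibrium is that of Lemma \ref{hidden}. If $\mu_1>\mu_2$, then
\[
\tilde c_1\le\tilde c(\mu_2),\qquad\tilde c_2\ge\tilde c(\mu_1),\qquad\tilde c_1<\tilde c_2,\qquad0<\tilde m_1<\tilde m_2.
\]
\end{lem}

\begin{proof}
\emph{Contestants.} Take a second equilibrium at $(\mu_1',\mu_2')$, with gains $\tilde c_i'$. In each equilibrium, let each contestant deviate to her outputs from the other one, and weight her statuses by their probabilities in that other one. The four deviations form two pairs whose expected shares sum to one. So the four deviation payoffs total $2$ minus the four expected costs. This is also the total of the four equilibrium payoffs. As in \eqref{mono}, we obtain
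\begin{equation}\label{pair}
\sum_{i=1}^2(\mu_i'-\mu_i)(\tilde c_i-\tilde c_i')\ge0.
\end{equation}
The inequality is strict unless each contestant's outputs agree for every status that has positive probability in either equilibrium.

If $\mu_1=\mu_2$, comparison with the symmetric equilibrium shows that outputs agree on the path, and hence also off it. Let $\mu_1>\mu_2$ from now on. Comparison with the symmetric equilibria at $\mu_2$ and at $\mu_1$ gives the first two claims.

\emph{The order of outputs.} Write $x_d$ for team 1's outputs and $y_d$ for team 2's. We claim that
\begin{equation}\label{order}
y_0<x_0<x_1<y_1.
\end{equation}
Neither team's output is identically zero, so the properties of best replies give $x_0<x_1$ and $y_0<y_1$. Since $\mu_2<1$, we cannot have $x_0=y_0=0$.

Put $w(x,y)=xy/(x+y)^2$ and $w_{dd'}=w(x_d,y_{d'})$. The function $w$ is symmetric and at most $1/4$. It strictly decreases in the ratio of its larger to its smaller argument, and $xw(x,y)$ is nondecreasing in $x$. The first-order conditions, multiplied by own output, are
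\[
\frac{x_d}{\theta(d)}=\mu_2w_{d1}+(1-\mu_2)w_{d0},\qquad
\frac{y_d}{\theta(d)}=\mu_1w_{1d}+(1-\mu_1)w_{0d}.
\]
They also hold at a zero output. With $\Delta=\mu_1-\mu_2>0$, they imply
\begin{equation}\label{diff}
\frac{y_1-x_1}{\delta}=\Delta(w_{11}-w_{10})+(1-\mu_1)(w_{01}-w_{10}).
\end{equation}

Suppose that $y_0\ge x_0$, so that $y_0>0$. The marginal payoff of an honest contestant 1 at output $y_0$ is then nonpositive. Together with the condition for $y_0$, this gives
\[
\mu_2w(y_1,y_0)+\frac{1-\mu_2}4\le y_0\le\mu_1w_{10}+\frac{1-\mu_1}4,
\]
and hence
\begin{equation}\label{low}
\Delta\Big(\frac14-w_{10}\Big)\le\mu_2\big(w_{10}-w(y_1,y_0)\big).
\end{equation}
If $x_1\ge y_1$, the left side is positive and the right side is not. So $x_1<y_1$. Both $x_1$ and $y_0$ now lie in $[x_0,y_1]$, which gives $w_{01}\le w_{10}$. By \eqref{diff}, $w_{11}>w_{10}$, and so $w_{10}\le x_1/\delta$. Using \eqref{diff}, \eqref{low} and $y_1w(y_1,y_0)\ge x_1w_{10}$, we get
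\[
0<\frac{y_1-x_1}\delta\le\Delta\Big(\frac14-w_{10}\Big)\le\mu_2w_{10}\Big(1-\frac{x_1}{y_1}\Big)\le\frac{x_1}{y_1}\cdot\frac{y_1-x_1}\delta.
\]
This is impossible, so $y_0<x_0$.

If now $x_1\ge y_1$, then $x_0$ and $y_1$ lie in $(y_0,x_1]$. Thus $w_{11}>w_{10}$ and $w_{01}\ge w_{10}$, which contradicts \eqref{diff}. This proves \eqref{order}.

Apply \eqref{pair} to the equilibrium and its mirror image, in which the teams are exchanged. The inequality is strict because $x_1\ne y_1$ and $\mu_1>0$. It reads $2\Delta(\tilde c_2-\tilde c_1)>0$.

\emph{Managers.} Raising output from $s$ to $t>s$ against the output $z$ changes the share by
\[
\frac t{t+z}-\frac s{s+z}=\frac{t-s}{2(t+s)}\left[1+\frac{(t-z)(z-s)}{(t+z)(s+z)}\right].
\]
By \eqref{order}, the bracket is below one for team 1 and above one for team 2. Hence
\[
0<\tilde m_1<\frac{x_1-x_0}{2(x_1+x_0)}<\frac{y_1-y_0}{2(y_1+y_0)}<\tilde m_2.\qedhere
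\]
\end{proof}

\emph{Part 1.} Suppose $\mu_1>\mu_2$. Then some role cheats with a higher probability in team 1 than in team 2. Its gain must be at least its fine in team 1, and at most the same fine in team 2. This contradicts Lemma \ref{nest}. So $\mu_1=\mu_2$, and the lemma shows that efforts are symmetric too.

\emph{Part 2.} The values of $F^*$ and $\eta^*$ follow from \eqref{half}. For symmetric equilibria, the claims follow from Proposition \ref{ext} and Appendix \ref{appA}. Indeed, $\eta=r$ gives $a>C(1/2)$ and $b>M(1/2)$ if $F>D$, and the reverse inequalities if $F<D$.

Consider an equilibrium with $\mu_1>\mu_2$. Let $C_i$ and $M_i$ be the gains in money in team $i$. Disclosed gains depend only on the rival's cheating probability, and $m_0=m_1=D$. So Lemma \ref{nest} gives
\[
C_1\le C(\mu_2),\qquad C_2\ge C(\mu_1).
\]
It also gives $0<M_1<M_2$ if $\kappa<1$, while $M_1=M_2=(1-r)D$ if $\kappa=1$.

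If $\eta=1$, both managers cheat. Then $\mu_1>\mu_2\ge1/2$, so $\sigma_{c1}>0$ and $F\le C_1\le rD$. This is a contradiction.

Let $\eta=r$ and $F\ne D$. We cannot have $M_1\ge b\ge M_2$, so $\sigma_{m2}=1$ or $\sigma_{m1}=0$.
\begin{itemize}
\item If $\sigma_{m2}=1$, then $\mu_1>\mu_2\ge1/2$. So $\bar p>1/2$ and $\sigma_{c1}>0$. Hence $rF\le C_1\le C(\mu_2)\le rD$, and $F<D$.
\item If $\sigma_{m1}=0$, then $\mu_2<\mu_1\le1/2$. So $\bar p<1/2$ and $\sigma_{c2}<1$. Hence $rF\ge C_2\ge C(\mu_1)\ge rD$, and $F>D$.
\end{itemize}
This proves the claim.

\emph{Part 3.} Consider any profile with $\bar p\ge1/2$ and any team. The number $K$ of its cheating rivals is a sum of $n-1$ independent Bernoulli variables, and $|\E K+1-n\bar p|\le1$. By the inequality of \citet{hoe},
\[
\Pr\big(|K-\E K|>n^{2/3}\big)\le2e^{-2n^{1/3}}.
\]
For $k\ge1/\varepsilon$ we have $m_k=1/(k+1)$ and $c_k=1/(k+1)^2$, and always $m_k,c_k\in[0,1]$. So the gains of the contestant and the manager are
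\begin{equation}\label{large}
(1+o(1))\frac r{(n\bar p)^2}\qquad\text{and}\qquad(1+o(1))\frac{1-r}{n\bar p},
\end{equation}
uniformly over teams and such profiles. Taking all $\mu_i=1/2$ gives the two limits.

Under $\eta=1$, managers cheat, so $\bar p\ge1/2$. By \eqref{large}, all contestants then abstain for large $n$, and $\bar p=1/2$.

If $\phi>2(1-r)$, choose $\eta_\phi>0$ with $(1-\eta_\phi)\phi>2(1-r)$. For large $n$, every player strictly prefers to abstain at any profile with $\bar p\ge1/2$. No such profile is an equilibrium.

If $\phi<2(1-r)$, choose $\eta_\phi=0$. Contestants cheat, so $\bar p\ge1/2$. Equality requires all managers to abstain. But for large $n$, \eqref{large} shows that they would then strictly prefer to cheat. Hence $\bar p>1/2$.\qed

\end{document}
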